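# Multilevel Flow Formulations for Rooted Connected Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many integer programs have to select a connected set of vertices that contains a given root. Borndörfer, Schwartz, and Surau proposed a coarse-to-fine flow formulation for this task and proved that it is tighter than the single-commodity flow. We present a multilevel formulation that, on every connected graph, is at least as tight as both their coarse-to-fine and their multi-commodity flow formulation. Its size is $O(n+\tau^2k)$, where $n$ is the number of vertices, $\tau$ is the treewidth, and $k\le n$ counts the coarse vertices and the paths of degree 2 vertices between them. For graphs that exclude a fixed minor, the size is $O(n+\tau k)$, and hence $O(n+k^{3/2})$. On claw-free graphs and on subcubic graphs, the formulation implies all node separator inequalities, and its integrality gap for node-weighted Steiner trees is at most 2 and 3, respectively. The coarse-to-fine gap can be $n-2$ or more in both classes. Finally, we show that the strength of the arc separator formulation has an exponential price in $\tau$. Size $O(n+2^\tau k)$ suffices, while some subcubic graphs require $\Omega(n\min\{n,2^\tau\}/\tau^2)$ inequalities.

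## 1 Introduction

Connectivity constraints occur in districting, network design, and the pricing problems of graph covering models. Their formulation involves a compromise. On a graph with $n$ vertices and $m$ edges, a single-commodity flow has size $O(m)$, but its big M coefficients make the LP relaxation weak. A multi-commodity flow avoids these coefficients, but has size $\Theta(nm)$. We show in this paper that on graphs of small treewidth, a much smaller model is at least as tight.

Our starting point is the work of Borndörfer, Schwartz, and Surau [BSS21] on covering transit networks with trees. They combine one flow on a coarse network with separate flows on the paths of degree 2 vertices. Their main polyhedral result [BSS21, Propositions 1 and 2] is that this coarse-to-fine formulation is always at least as tight as the single-commodity flow, and sometimes tighter. They also consider a multi-commodity flow whose capacities are the vertex variables, as well as node separators and arc separators. The arc separator formulation is the tightest of these. It can be written with size $O(nm)$ by the flows of Wong [Won84], see [GM93; RFK22] for comparisons of such models.

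Smaller strong formulations are known in special cases. Goemans [Goe94] describes the rooted tree polytope of series-parallel graphs. On graphs of treewidth $\tau$, the framework of Kolman, Koutecký, and Tiwary [KKT20] gives an ideal formulation of size $f(\tau)\,n$, where $f$ grows at least exponentially. For spanning trees, Williams [Wil02] obtains linear size on planar graphs, and Aprile et al. [Apr+21] obtain size $O(n^{3/2})$ on graphs that exclude a fixed minor. The latter argument uses that any vertex of a set can certify the inequality of that set, so that a separator vertex can be chosen. This fails once vertices are optional, since the separator vertex need not be selected.

We propose a multilevel formulation that follows a tree decomposition. On every connected graph, it is at least as tight as all three flow formulations of [BSS21]. Its size is $O(n+k\min\{\tau^2,m\})$, where $k$ is the number of coarse vertices plus the number of fine paths. If a fixed minor is excluded, the size is $O(n+\tau k)\subseteq O(n+k^{3/2})$, see Theorem 7. The best earlier bounds that we know of for this strength, in this generality, are $O(nm)$ and $f(\tau)\,n$. On claw-free graphs, the new formulation also implies the node separator inequalities, and it lowers the integrality gap for node-weighted Steiner trees from $\Omega(n)$ to at most 2. This applies to the transit instances of [BSS21], which are line graphs with reported average treewidths below 5.

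It is natural to ask for the strength of the arc separators at a similar size. We prove that this is impossible in general. Size $O(n+2^\tau k)$ suffices, and for $2^\tau\le n$ this is optimal in the worst case up to a factor $O(\tau^2)$, see Theorem 9. In particular, $\Omega(n^2/\log^2 n)$ inequalities are needed on some subcubic graphs of logarithmic treewidth. Pelleriti and Pokutta [PP26] recently proved lower bounds for spanning tree polytopes that extend to sparse graphs. Those rely on large clique minors, and thus on large treewidth.

Several of our ingredients are known. Replacing a walk by an edge between its ends is the splitting-off operation, which Carr et al. [Car+09] use for a compact formulation of the global minimum cut. Summaries of the two sides of a separator appear in minimum cut algorithms [ACZ98; Łąc+12]. Our size analysis is a form of nested dissection [LRT79], and we use a closed walk due to Jackson and Wormald [JW90]. The lower bound applies the fooling set method [Yan91; Fio+13].

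Section 2 collects the existing relaxations. In Section 3 we introduce the multilevel formulation and determine its strength and size. Section 4 treats the arc separators, and Section 5 lists open questions.

## 2 Rooted Trees and Their Relaxations

**Definitions and Notation** Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ vertices, $m$ edges, treewidth $\tau$, and root $r$. Its bidirected version is $(V,A)$. We extend vectors by zeros where needed, and write $\varphi(X)$ for the sum of the entries of $\varphi$ over $X$. For $S\subseteq V$, the set $\delta(S)$ consists of the vertex pairs with exactly one element in $S$, and $\delta^-(S)$ and $\delta^+(S)$ are the arcs entering and leaving $S$.

Let $\alpha_u$ be the maximum number of pairwise nonadjacent neighbors of $u$, and let $\alpha:=\max_u\alpha_u$. A graph is *claw-free* if $\alpha\le2$, which holds for all line graphs. It is *subcubic* if all degrees are at most 3.

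An *$r$-tree* is a tree in $G$ that contains $r$, and $\mathcal Y_r$ is the set of vertex incidence vectors of $r$-trees. A *formulation* is a linear system in $y\in[0,1]^V$ and continuous auxiliary variables whose solutions with binary $y$ project onto $\mathcal Y_r$. Its *relaxation* is the projection of all solutions onto $y$. Its *size* is the number of variables and constraints. All systems below include $y\in[0,1]^V$ and $y_r=1$.

As in [BSS21], we fix a set $V_c$ of *coarse* vertices that contains $r$ and every vertex whose degree is not 2. The components of $G-V_c$ are the *fine paths*. Every fine path, and every edge within $V_c$, gives two opposite *coarse arcs* between the coarse vertices that it joins. We assume that the set $A_c$ of these arcs has no loops or parallel arcs. The fine vertices underlying $\hat a\in A_c$ form the set $P_f(\hat a)$, and $A_f\subseteq A$ consists of the arcs with at least one fine end. We put
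$$k:=|V_c|+\text{number of fine paths}\le n.$$

**Flow Formulations** Let $M:=n-1$. The single-commodity relaxation $\mathcal F$ asks for $x\in\mathbb R^A_{\ge0}$ with net inflow $y_v$ at every $v\ne r$ and with $x_{uv}\le My_v$ on every arc. The multi-commodity relaxation $\mathcal M$ of [BSS21] asks, for every $v\neq r$, for an $r$-$v$-flow of value $y_v$ that is at most $y_w$ on each arc entering a vertex $w\ne r$, and zero on the arcs leaving $v$.

The coarse-to-fine relaxation $\mathcal C$ asks for $\hat x\in\mathbb R_{\ge0}^{A_c}$ and $x\in\mathbb R_{\ge0}^{A_f}$ with

$$
\begin{aligned}
\hat x(\delta^-(v))-\hat x(\delta^+(v))-x(\delta^+(v))&=y_v &&\forall v\in V_c\setminus\{r\} &&\text{(1a)}\\
x(\delta^-(v))-x(\delta^+(v))&=y_v &&\forall v\notin V_c &&\text{(1b)}\\
\hat x_{uv}&\le My_v &&\forall (u,v)\in A_c &&\text{(1c)}\\
\hat x_{\hat a}+x_a&\le My_w &&\forall \hat a\in A_c,\ w\in P_f(\hat a),\ a\in\delta^-(w) &&\text{(1d)}\\
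x_{uv}&\le M_{uv}\,y_u &&\forall (u,v)\in A_f,\ u\in V_c &&\text{(1e)}\\
x_{uv}&\le M_{uv}\,y_v &&\forall (u,v)\in A_f,\ v\notin V_c &&\text{(1f)}
\end{aligned}
$$

Here $\delta^\pm$ refers to $A_c$ when applied to $\hat x$. The number $M_{uv}$ is the larger of the distances from $u$ to the two coarse vertices joined by the fine path of $v$, measured along that path. We only use that $M_{uv}$ is at least the number of vertices of this fine path from $v$ onwards, in the direction of $(u,v)$.

**Separator Formulations** The node separator relaxation $\mathcal N$ requires $y(Z)\ge y_v$ whenever $Z\subseteq V\setminus\{r,v\}$ separates $r$ from $v$. The arc separator relaxation $\mathcal A$ asks for $x\in\mathbb R^A_{\ge0}$ with

$$
\begin{aligned}
x(\delta^-(v))&=y_v &&\forall v\ne r &&\text{(2a)}\\
x(\delta^-(S))&\ge y_v &&\forall v\in S\subseteq V\setminus\{r\} &&\text{(2b)}
\end{aligned}
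$$

## 3 A Multilevel Flow Formulation

The multi-commodity flow is large because every commodity has variables on the whole graph. We will confine each commodity to one bag of a tree decomposition. The rest of the graph is represented in that bag by additional edges, whose capacities are shared among the commodities.

### 3.1 Routing Along a Tree Decomposition

**Construction** Consider a tree decomposition of $G$ in which every bag $B_t$ contains $r$. We write $s\sim t$ for adjacent nodes of the tree, and put $B_{st}:=B_s\cap B_t$. Recall that a vertex that occurs on both sides of the tree edge $st$ belongs to $B_{st}$.

To every edge of $G$, and to every vertex $v\ne r$, we assign as its *home* a node whose bag contains it. The home of $v$ is denoted by $t(v)$. Let $E_t$ be the set of edges with home $t$, and let $E_{st}$ be the set of edges whose home is on the $s$-side of $st$. Then
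$$E=E_{st}\,\dot\cup\,E_{ts}\qquad\text{and}\qquad E=E_t\ \dot\cup\ \mathop{\dot\bigcup}_{s\sim t}E_{st}.\tag{3}$$
The *local network* $G_t$ is the simple graph on $B_t$ whose edges are those of $E_t$ and all pairs within $B_{st}$ for $s\sim t$.

Let $d\geq 0$ be a vector of demands on the pairs of a set $Q\subseteq B_t$, and let $g$ be a vector of capacities on $E(G_t)$. Fix an order of $Q$. We write $d\preceq_t g$ for the following linear system. For every $a\in Q$ there is a nonnegative flow $f^a$ in the bidirected version of $G_t$. Its net inflow is $d_{ab}$ at each $b\in Q$ with $b>a$, and zero at every other vertex except $a$. Together, these flows satisfy $\sum_a(f^a_{uv}+f^a_{vu})\le g_{uv}$ on every edge.

For any $S\subseteq V$, the side of the cut $\delta(S)$ that does not contain $a$ absorbs all demands of $f^a$ that cross the cut. Summing over $a$, we see that
$$d\preceq_t g\quad\text{implies}\quad d(\delta(S))\le g(\delta(S))\quad\forall S\subseteq V.\tag{4}$$

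**MIP Model** We introduce edge capacities $z\in\mathbb R^E_{\ge0}$, and denote their restriction to $E_t$ by $z^t$. For every ordered pair $s\sim t$, a nonnegative vector $h^{st}$ on the pairs of $B_{st}$ represents the connections offered by the $s$-side. The vector $g^t$ holds the capacities of $G_t$, and $\mathbf 1_{rv}$ is the unit vector of the pair $rv$. The *multilevel formulation* is

$$
\begin{aligned}
z_{uv}&\le y_u &&\forall (u,v)\in A &&\text{(5a)}\\
z(\delta(u))&\le \alpha_u\,y_u &&\forall u\in V &&\text{(5b)}\\
g^t&=z^t+\textstyle\sum_{s\sim t}h^{st} &&\forall t &&\text{(5c)}\\
h^{ts}&\preceq_t g^t-h^{st} &&\forall t,\ \forall s\sim t &&\text{(5d)}\\
y_v\mathbf 1_{rv}&\preceq_{t(v)} g^{t(v)} &&\forall v\ne r &&\text{(5e)}
\end{aligned}
$$

Every occurrence of $\preceq$ has its own flow variables. By (5d), the connections that $t$ offers to $s$ must be routed without those received from $s$. By (5e), each vertex is connected to the root within a single local network. We denote the relaxation of (5) by $\mathcal L$.

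We first show that these local conditions imply the undirected cut inequalities of Aneja [Ane80], with variable right-hand sides.

**Lemma 1.** *Every solution of (5) satisfies $z(\delta(S))\ge y_v$ for all $v\in S\subseteq V\setminus\{r\}$.*

*Proof.* We claim that $h^{ts}(\delta(S))\le z(\delta(S)\cap E_{ts})$ for all $s\sim t$, and use induction on the number of nodes on the $t$-side. By (4), (5c), and (5d),
$$h^{ts}(\delta(S))\le z^t(\delta(S))+\sum_{s'\sim t,\ s'\ne s}h^{s't}(\delta(S)).$$
The induction hypothesis applies to each term of the sum, and (3) yields the claim. For $t=t(v)$, constraints (5e) and (5c) now give $y_v\le g^t(\delta(S))\le z(\delta(S))$. □

To lift an $r$-tree to a solution of (5), we replace it by a closed walk. A walk does not branch, so it can be summarized by pairs of vertices. The next lemma is from the proof of [JW90, Theorem 3.1].

**Lemma 2.** *Let $G[Y]$ be connected, $|Y|\ge2$, and let $W$ be a shortest closed walk in $G[Y]$ that visits all of $Y$. Then $W$ uses every arc at most once and visits every vertex $u$ at most $\alpha_u$ times.*

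*Proof.* Given two visits of $u$, write $W$ cyclically as $u,P,u,P'$, where the walks $P$ and $P'$ start at $p$ and $p'$. If $p$ and $p'$ were equal or adjacent, then $P$, followed by $u$ and the reverse of $P'$, could be closed to a shorter walk through all of $Y$. Thus the successors of the visits of $u$ are distinct and pairwise nonadjacent. □

**Proposition 3.** *The binary vectors in $\mathcal L$ are exactly the elements of $\mathcal Y_r$.*

*Proof.* Let $y\in\mathcal L$ be the incidence vector of a set $Y$. By (5a), $z$ is supported on $G[Y]$. A component of $G[Y]$ without $r$ would therefore violate Lemma 1.

Conversely, let $Y$ be the vertex set of an $r$-tree. If $Y=\{r\}$, we set all auxiliary variables to zero. Otherwise, take the walk $W$ of Lemma 2, started at $r$. Let $z_e$ be half the number of traversals of $e$. Then (5a) and (5b) hold.

For $s\sim t$, cut $W$ at every visit of $B_{st}$. An inner vertex of a resulting segment is not in $B_{st}$, so it cannot be incident with both $E_{st}$ and $E_{ts}$. Hence each segment lies entirely in $E_{st}$ or entirely in $E_{ts}$, and we call it an *$st$-segment* or a *$ts$-segment* accordingly. For $a\ne b$, let $h^{st}_{ab}$ be half the number of $st$-segments with ends $a$ and $b$. Define $g^t$ by (5c).

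Now fix $t$. By a *piece* we mean a traversal of an edge of $E_t$ or an $st$-segment for some $s\sim t$. By (3), the pieces partition $W$. Their ends lie in $B_t$. Their inner vertices do not, because an inner vertex of an $st$-segment occurs on the $s$-side and is not in $B_{st}$. Replace each piece with distinct ends by the edge between these ends, and drop the closed pieces. This gives a closed walk $W_t$ in $G_t$ that visits all of $Y\cap B_t$ and traverses each edge $e$ exactly $2g^t_e$ times.

If $v\in Y\setminus\{r\}$ has home $t$, then $W_t$ splits into two walks between $r$ and $v$. Sending $\frac12$ along each of them satisfies (5e). For $v\notin Y$ we use the zero flow.

Finally, every $ts$-segment has its ends in $B_t$. It is therefore a concatenation of pieces, none of which is an $st$-segment. Different $ts$-segments consist of different pieces. Sending $\frac12$ along the image in $W_t$ of each $ts$-segment with distinct ends thus routes $h^{ts}$ within the capacities $g^t-h^{st}$. This proves (5d). □

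The proof remains valid if $\alpha_u$ is replaced by any upper bound, such as the degree of $u$.

### 3.2 Comparing the Relaxations

The results of this subsection hold for every tree decomposition as above and for every choice of $V_c$.

**Proposition 4.** *We have $\mathcal L\subseteq\mathcal C\cap\mathcal F\cap\mathcal M$. If every vertex $u$ has degree at most 3 or satisfies $\alpha_u\le2$, then also $\mathcal L\subseteq\mathcal N$.*

*Proof.* Consider a solution of (5). By Lemma 1 and the max-flow min-cut theorem, every $v\ne r$ has an acyclic $r$-$v$-flow $F^v$ of value $y_v$ within the capacities $z$. We decompose it into weighted simple $r$-$v$-paths. By (5a),
$$\text{the paths of }F^v\text{ through an edge }uw\text{ have total weight at most }\min\{y_u,y_w\}.\tag{6}$$
The flows $F^v$ show that $y\in\mathcal M$, and their sum shows that $y\in\mathcal F$.

For $\mathcal C$, split every path at its last coarse vertex. The first part is a sequence of coarse arcs. The second part has an edge only if the target is fine, and then it leads into the fine path of the target. Let $\hat x$ be the weighted sum of all first parts, and let $x$ be the weighted sum of all second parts.

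A first part ends at a coarse vertex $w\ne r$ exactly if its path has target $w$ or continues from $w$ with a fine arc. This gives (1a). The second parts that end at a fine vertex $w$ have total weight $y_w$, and none starts there, which gives (1b).

The paths counted in $\hat x_{uw}$ share the last edge of this coarse arc. There are $M$ commodities, so (6) implies (1c). In (1d), every path counted on the left uses the edge underlying $a$, and no simple path is counted twice. Hence (6) applies again. Finally, if $w$ is fine, only the targets from $w$ onwards on its fine path contribute to $x_{uw}$. There are at most $M_{uw}$ of them, so (6) implies (1e) and (1f).

For the last statement, we show that $F^v$ sends at most $y_u$ through any vertex $u\notin\{r,v\}$. If $\alpha_u\le2$, this amount is at most $z(\delta(u))/2\le y_u$ by (5b). If $u$ has degree at most 3, then the acyclic flow uses at most one arc into $u$ or at most one arc out of $u$, and (6) applies. Every path of $F^v$ meets every $r$-$v$-separator $Z$, so $y(Z)\ge y_v$. □

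The inclusion also holds for the variant implemented in [BSS21, (13)], whose coarse flow serves only the coarse vertices. For that variant, one keeps only the commodities $v\in V_c$ in $\hat x$. The same proof shows that $\mathcal A\subseteq\mathcal C\cap\mathcal F\cap\mathcal M\cap\mathcal N$, since (2) provides acyclic flows that send at most $y_u$ through each vertex $u$.

We now measure the improvement. Given costs $c\in\mathbb R^V_{\ge0}$ and a terminal set $R\ni r$, let
$$\operatorname{val}(\mathcal P):=\min\{c^\top y: y\in\mathcal P,\ y_v=1\ \forall v\in R\}.$$
Then $\operatorname{val}(\mathcal Y_r)$ is the optimum of the node-weighted Steiner tree problem.

**Proposition 5.** *We always have $\operatorname{val}(\mathcal Y_r)\le\alpha\operatorname{val}(\mathcal L)$. For every $n\ge5$, there is an instance on a claw-free subcubic graph with $n$ vertices such that $\operatorname{val}(\mathcal Y_r)=\operatorname{val}(\mathcal L)=1$, whereas $\operatorname{val}(\mathcal C)\le 1/(n-2)$ for every choice of $V_c$.*

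*Proof.* We use the following result of Goemans and Williamson [GW95]. If $z\ge0$ has value at least 1 on every cut that separates terminals, then for all edge lengths $\ell\ge0$ some tree containing $R$ has length at most $2\ell^\top z$.

Let $(y,z)$ attain $\operatorname{val}(\mathcal L)$. By Lemma 1, the cited result applies to $z$. Let $c'$ agree with $c$ outside $R$ and vanish on $R$, and put $\ell_{uv}:=c'_u+c'_v$. We may assume that all leaves of the resulting tree $T$ are terminals. With (5b), we get
$$2c'(V(T))\le\ell(E(T))\le2\sum_{u}c'_u\,z(\delta(u))\le2\alpha\,c'^\top y.$$
Hence $c(V(T))\le c(R)+\alpha\,c'^\top y\le\alpha\,c^\top y$.

For the second statement, take a cycle $r,u,v,w$, add a vertex $p$ adjacent to $v$ and $w$, and attach a path with $n-5$ further vertices to $p$. This graph is claw-free and subcubic. Let $R=\{r,v\}$, and let $c$ be 1 on $u$ and $w$ and zero elsewhere. The set $\{u,w\}$ separates $r$ from $v$, so $\operatorname{val}(\mathcal L)=\operatorname{val}(\mathcal Y_r)=1$ by Proposition 4.

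Now set $y_r=y_v=1$, $y_u=1/(n-2)$, and $y=0$ elsewhere, so that $My_u=1+y_u$. The vertex $v$ has degree 3 and is therefore coarse. If $u$ is fine, put $\hat x_{rv}=1$ and $x_{ru}=y_u$. If $u$ is coarse, put $\hat x_{ru}=1+y_u$ and $\hat x_{uv}=1$. With all other flows equal to zero, (1) holds in both cases. □

### 3.3 Choosing the Decomposition

The local network $G_t$ carries $|B_{st}|$ flows for each neighbor $s$, and two flows for each of the at most $|B_t|$ vertices with home $t$. The size of (5) is therefore
$$O\Big(\sum_t\big(|B_t|+|E(G_t)|\big)\Big(|B_t|+\sum_{s\sim t}|B_{st}|\Big)\Big).\tag{7}$$
If the tree has bounded degree, this is $O(\sum_t|B_t|^3)$.

To make this sum small, we use two known facts. First, let $H$ be a graph of treewidth at most $\sigma-1$, and let $U\subseteq V(H)$. Then $V(H)=X_1\cup X_2$, where $Z:=X_1\cap X_2$ has at most $\sigma$ vertices, no edge joins $X_1\setminus Z$ to $X_2\setminus Z$, and each $X_i\setminus Z$ contains at most $\frac23|U|$ vertices of $U$ [Cyg+15, Lemma 7.20]. We say that $(X_1,X_2)$ *balances* $U$. Second, a graph with $\mu$ vertices that excludes a fixed minor has treewidth at most $\lambda\sqrt\mu-1$, where $\lambda\ge1$ depends only on that minor [AST90].

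**Lemma 6.** *A graph $H$ with $\nu$ vertices and treewidth at most $\tau$, where $\tau\ge1$, has a tree decomposition on a subcubic tree with $\sum_t(|B_t|+1)^3=O(\tau^2\nu)$. If $H$ excludes a fixed minor, the bound improves to $O(\tau\nu)$.*

*Proof.* Put $\sigma(\mu):=\min\{\tau+1,\lambda\sqrt\mu\}$, where the second term is omitted if no minor is excluded. For $Q\subseteq X\subseteq V(H)$, we recursively construct a decomposition of $H[X]$ whose top bag contains $Q$. We start with $(X,Q)=(V(H),\varnothing)$. In each call, write $q:=|Q|$, $w:=|X\setminus Q|$, and $\sigma:=\sigma(|X|)$.

If $|X|<200\sigma$, we return the single bag $X$. Otherwise we choose a separation $(X_1,X_2)$ of $H[X]$ with $|Z|\le\sigma$. It balances $Q$ if $q\ge100\sigma$ (a *boundary step*), and it balances $X\setminus Q$ if $q<100\sigma$ (an *interior step*). We create the bag $Q\cup Z$ and attach the decompositions for $(X_i,Q_i)$, where $Q_i:=(Q\cap X_i)\cup Z$. This is a tree decomposition, since every edge lies within some $X_i$, and $Q_i$ contains all vertices that $X_i$ shares with the new bag or with the other part. The interiors $X_i\setminus Q_i$ are disjoint subsets of $X\setminus Q$.

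In a boundary step, the children satisfy $q_i\le(\frac23+\frac1{100})q$ and $q_1+q_2\le\frac{102}{100}q$, so that
$$q_1^3+q_2^3\le q^3/2.$$
In an interior step we have $w>|X|/2\ge100\sigma$, and the children satisfy $w_i\le\frac23w$ and $q_i\le101\sigma$. In both cases $(w,q)$ decreases lexicographically, so the recursion ends.

If the first call returns a single bag, then $\nu<200\sigma(\nu)$. This means $\nu=O(\tau)$, and $\nu=O(1)$ if a minor is excluded, so the claim holds. Otherwise, let $\Lambda$ be the sum of $\sigma^3$ over all interior steps. Summing over all calls gives
$$\sum q^3\le\tfrac12\sum q^3+2\cdot101^3\Lambda,$$
and hence $\sum q^3=O(\Lambda)$. As $\sigma\le q$ in boundary steps, the sum of $q^3+\sigma^3$ over all steps is $O(\Lambda)$. The bag of a step has at most $q+\sigma$ vertices, and each leaf bag attached to it has fewer than $200\sigma$. Therefore $\sum_t(|B_t|+1)^3=O(\Lambda)$.

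It remains to bound $\Lambda$. For $\rho=(3/2)^j$ with $j=0,1,\dots$, consider the interior steps with $\rho\le w<\frac32\rho$. None of them is a descendant of another, so their interiors are disjoint and there are at most $\nu/\rho$ of them. Each has $\sigma\le\min\{\tau+1,\rho,\lambda\sqrt{3\rho}\}$. Thus
$$\Lambda\le\nu\sum_\rho\min\Big\{\frac{(\tau+1)^3}{\rho},\ \rho^2,\ (\sqrt3\lambda)^3\sqrt\rho\Big\}.$$
Using the second term for $\rho\le\tau$ and the first for $\rho>\tau$, we obtain two geometric series of total value $O(\tau^2)$. If a minor is excluded, we use the third term for $\rho\le\tau^2$ and the first for $\rho>\tau^2$, and obtain $O(\tau)$. □

We can now state the main result.

**Theorem 7.** *Let $G$ be a connected graph with root $r$, and let $n,m,\tau,k,\alpha$ be as in Section 2. Then $\mathcal Y_r$ has a formulation of size*
$$O\big(n+k\min\{\tau^2,m\}\big)$$
*whose relaxation $\mathcal L$ has the following properties.*

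1. *$\mathcal L\subseteq\mathcal C\cap\mathcal F\cap\mathcal M$.*
2. *If $G$ is claw-free or subcubic, then $\mathcal L\subseteq\mathcal N$.*
3. *The integrality gap for node-weighted Steiner trees with nonnegative costs is at most $\alpha$.*

*If $G$ excludes a fixed minor, there is such a formulation of size $O(n+\tau k)\subseteq O(n+k^{3/2})$, with constants depending on the minor.*

*Proof.* By Propositions 3 to 5, it suffices to find a decomposition for which (7) is small. Replace every fine path $p_1,\dots,p_l$ with $l\ge3$ by the edge $p_1p_l$. The resulting graph $G^\circ$ is a minor of $G$ with at most $2k$ vertices, and the new edges form a matching.

Take the decomposition of $G^\circ$ from Lemma 6. For each new edge $p_1p_l$, attach the chain of bags
$$\{p_1,p_2,p_l\},\ \{p_2,p_3,p_l\},\ \dots,\ \{p_{l-2},p_{l-1},p_l\}$$
to a bag containing that edge. Then add $r$ to all bags. This gives a tree decomposition of $G$.

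The chain bags contribute $O(n)$ to (7). As the new edges form a matching, at most $|B_t|$ chains are attached to an original bag $B_t$, and each shares three vertices with it. Hence this bag contributes $O(|B_t|^3)$. Lemma 6 now gives the bounds $O(n+\tau^2k)$ and $O(n+\tau k)$. Since $G$ is a subdivision of $G^\circ$, we have $\tau=O(\sqrt k)$ if a minor is excluded.

Alternatively, we can start from the single bag $V(G^\circ)$. Its local network has $O(m)$ edges, so (7) is $O(n+km)$. □

In particular, the size is $O(n)$ if the treewidth is bounded, and also if $G$ excludes a fixed minor and $k=O(n^{2/3})$. It never exceeds the order of the multi-commodity flow.

## 4 Matching the Arc Separators

In this section, we determine what it costs to reach the relaxation $\mathcal A$. For the upper bound, we record one cut value for each subset of a separator, as in the mimicking networks of Hagerup et al. [Hag+98]. The resulting system is the usual dynamic program for minimum cuts, written as an LP.

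**Proposition 8.** *There is a formulation of size $O(n+2^\tau k)$ whose relaxation is $\mathcal A$.*

*Proof.* Take a tree decomposition of $G^\circ$ of width at most $\tau$ with at most $2k$ bags, and extend it to $G$ as in the proof of Theorem 7. Let $A_t$ and $A_{st}$ be the arcs corresponding to $E_t$ and $E_{st}$. We introduce variables $\kappa^{st}_X$ for $X\subseteq B_{st}\setminus\{r\}$ and $\gamma^t_X$ for $X\subseteq B_t\setminus\{r\}$. In place of (2b), we require for all $t$ and all $X\subseteq B_t\setminus\{r\}$ that

$$
\begin{aligned}
\gamma^t_X&=x(\delta^-(X)\cap A_t)+\textstyle\sum_{s\sim t}\kappa^{st}_{X\cap B_s} && &&\text{(8a)}\\
\kappa^{ts}_{X\cap B_s}&\le\gamma^t_X-\kappa^{st}_{X\cap B_s} &&\forall s\sim t &&\text{(8b)}\\
y_v&\le\gamma^t_X &&\forall v\in X\text{ with }t(v)=t &&\text{(8c)}
\end{aligned}
$$

The induction of Lemma 1 gives $\kappa^{st}_{S\cap B_{st}}\le x(\delta^-(S)\cap A_{st})$ for all $S\subseteq V\setminus\{r\}$. Together with (8a) and (8c), this implies (2b).

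Conversely, suppose that (2b) holds. Let $\kappa^{st}_X$ be the minimum of $x(\delta^-(S)\cap A_{st})$ over all $S$ with $S\cap B_{st}=X$, and define $\gamma$ by (8a). The sides of different neighbors of $t$ share no vertex outside $B_t$, so their minimizers can be combined. Therefore $\gamma^t_X$ is the minimum of $x(\delta^-(S))$ over all $S$ with $S\cap B_t=X$. Likewise, the right-hand side of (8b) is the minimum of $x(\delta^-(S)\cap A_{ts})$ over these sets. This proves (8c) and (8b).

The original bags, the tree edges incident with them, and the vertices with a home among them number $O(k)$, and each contributes $O(2^\tau)$ to the size. The chains contribute $O(n)$, and there are $2m=O(n+\tau k)$ arc variables. □

Our last result shows that the exponential term cannot be avoided by any choice of auxiliary variables.

**Theorem 9.** *For all integers $\tau\ge4$ and $n\ge10\tau$, there is a rooted connected subcubic graph with at most $n$ vertices and treewidth at most $\tau$ that has the following property. Every linear system whose projection $\mathcal P$ onto $y$ satisfies $\mathcal Y_r\subseteq\mathcal P\subseteq\mathcal A$ has at least*
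$$\frac{n\min\{n,2^\tau\}}{400\,\tau^2}$$
*inequalities.*

*Proof.* Put $p:=\tau-2$, $N:=\lfloor n/(10p)\rfloor$, and $L:=\min\{N,\binom{p}{\lfloor p/2\rfloor}\}$. We have $N\ge n/(20\tau)$ and $\binom p{\lfloor p/2\rfloor}\ge2^\tau/(4\tau)$. It is thus enough to show that $NL$ inequalities are needed.

*The graph.* Let $J$ be a set of $p$ vertices, and let $J_1,\dots,J_L$ be distinct subsets of $J$ of size $\lfloor p/2\rfloor$. The graph $H$ has the vertices of $J$, a root $r$, and further vertices $u_1,\dots,u_N$ and $v_1,\dots,v_L$. Each $u_i$ is adjacent to $r$ and to all of $J$, and each $v_j$ is adjacent to all of $J_j$. There are at most $2pN$ edges.

List these edges so that those at each $u_i$, and those at each $v_j$, are consecutive. Replace every vertex $a$ by a path $P_a$ with one vertex for each edge at $a$, in the order of the list, and attach each edge to its own vertex of $P_a$. This gives a subcubic graph $H'$ with at most $4pN$ vertices. One vertex of $P_r$ becomes the root and is again called $r$. Finally, $G$ arises from $H'$ by subdividing every edge once, where we denote the new vertex on $e$ by $e$. Then $G$ has at most $10pN\le n$ vertices.

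To bound the treewidth, we go through the list of edges. We keep the latest vertex of $P_a$ for each $a\in J\cup\{r\}$, and the latest vertex on the path of the current $u_i$ or $v_j$. For the next edge, we add its two ends one after the other, each time dropping the vertex that it supersedes. This is a path decomposition of $H'$ with bags of size at most $p+3$. Subdividing edges keeps the treewidth at most $p+2=\tau$.

*Valid inequalities.* Let $v\in S\subseteq V(H')\setminus\{r\}$, and let $E(S)$ be the set of edges of $H'$ within $S$. We claim that
$$\varphi_{S,v}(y):=\sum_{e\in E(H')\setminus E(S)}y_e\ -\sum_{a\in V(H')\setminus(S\cup\{r\})}y_a\ -\ y_v\ \ge\ 0\qquad\forall y\in\mathcal A.\tag{9}$$
This is a form of the generalized subtour elimination constraints [Goe94].

Let $x$ satisfy (2). For an edge $e=ab$ with $a\ne r$, inequality (2b) for the set $\{a,e\}$ gives $y_a-x_{ea}+x_{be}\ge y_a$, that is, $x_{ea}\le x_{be}$. Hence the arcs from $e$ to its non-root ends have total value at most $x_{ae}+x_{be}=y_e$. Now consider the arc set $\delta^-(S\cup E(S))$ and the arc sets $\delta^-(a)$ for the vertices $a$ in the second sum. These sets are disjoint, and each of their arcs leads from some $e\notin E(S)$ to a non-root end. So (9) follows from (2a) and (2b).

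For an $r$-tree $T$ of $H'$, let $y^T\in\mathcal Y_r$ be the incidence vector of $V(T)\cup E(T)$. Write $T[S]$ for the forest that $T$ induces on $V(T)\cap S$. Since $|E(T)|=|V(T)|-1$, we have
$$\varphi_{S,v}(y^T)=|V(T)\cap S|-|E(T[S])|-y^T_v=(\text{number of components of }T[S])-y^T_v.\tag{10}$$
We may describe $S$ and $T$ in $H$, and pass to $H'$ by replacing each vertex $a$ by the whole path $P_a$, and $v$ by any vertex of $P_v$. This does not change the right-hand side of (10).

*The fooling set.* For $1\le i\le N$ and $1\le j\le L$, let $\varphi_{ij}$ be the function (9) for
$$S_{ij}:=\{u_i,\dots,u_N\}\cup J_j\cup\{v_j\}\qquad\text{and}\qquad v:=v_j.$$
Let $T_{ij}$ be the tree that joins $u_i$ to $r$ and to all of $J\setminus J_j$, and that joins each $v_l$ with $l\ne j$ to one vertex of the nonempty set $J_l\setminus J_j$. Write $y^{ij}$ for its vector. We evaluate (10) in three cases.

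- The tree $T_{ij}$ meets $S_{ij}$ only in $u_i$. Hence $\varphi_{ij}(y^{ij})=1$.
- If $i'<i$, then $T_{i'j}$ avoids $S_{ij}$. Hence $\varphi_{ij}(y^{i'j})=0$.
- If $i'\ge i$ and $j'\ne j$, then $T_{i'j'}$ meets $S_{ij}$ in $\{u_{i'}\}\cup(J_j\setminus J_{j'})\cup\{v_j\}$. This set induces a subtree that contains $v_j$. Hence $\varphi_{ij}(y^{i'j'})=0$.

Consequently, for any two distinct pairs $(i,j)$ and $(i',j')$,
$$\varphi_{ij}(y^{i'j'})=0\qquad\text{or}\qquad\varphi_{i'j'}(y^{ij})=0.\tag{11}$$

Now take a linear system as in the statement, and extend every $y^{ij}$ to a solution $\xi^{ij}$. The minimum of $\varphi_{ij}$ over the system is zero, by (9) and because the tree $\{r\}$ attains this value. By LP duality, $\varphi_{ij}$ agrees on all solutions with a nonnegative combination of the slacks of the inequalities. As $\varphi_{ij}(y^{ij})=1$, some inequality has both a positive coefficient in this combination and a positive slack at $\xi^{ij}$. We assign it to $(i,j)$. If one inequality were assigned to two pairs, both values in (11) would be positive. The system therefore has at least $NL$ inequalities. □

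For large $n$ and $\tau=\lceil\log_2 n\rceil$, the graphs of Theorem 9 separate the two kinds of separators. All node separator inequalities can be enforced with size $O(n\log^2n)$ by Theorem 7, whereas the arc separator relaxation needs size $\Omega(n^2/\log^2n)$. In particular, the $O(nm)$ formulation of [Won84] is optimal for subcubic graphs, in the worst case, up to a factor $O(\log^2n)$.

## 5 Conclusions

We replaced the two levels of the coarse-to-fine flow by the levels of a tree decomposition. The resulting formulation is at least as tight as all flow formulations of [BSS21]. Its size is at most linear in the number of vertices and quadratic in the treewidth, and it is subquadratic for graphs that exclude a fixed minor. For the arc separator relaxation, the dependence on the treewidth is necessarily exponential until the size becomes nearly quadratic.

We do not know whether the factor $\tau^2$ in Theorem 7 is optimal. It is also open whether the node separator inequalities can be enforced on all graphs with size $\tau^{O(1)}n$. Our results concern size and LP strength only, and the performance of the multilevel formulation in a pricing routine remains to be tested.
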